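# Where the Relaxed Variable Kernel Density Estimator Converges: A Universal Lower Bound for Fixed Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed variable kernel density estimator takes each kernel width from the mean distance to $k$ nearest neighbors, and normalizes the kernel as though the data had a real dimension $\alpha$. This paper determines, for every atomless distribution in $\mathbb R^m$ and up to a null set, where the estimator converges to a positive finite value. We fix $\alpha$ and the ratio $\theta$ of width to mean neighbor distance, and assume $k_n\to\infty$, $k_n/n\to0$ and $k_{n+1}/k_n\to1$. If $\alpha$ is an integer, the pointwise mean square error (MSE) tends to zero almost everywhere on the $\alpha$-rectifiable part of the distribution. At almost every other point, the upper limit of the relative MSE is at least a constant $c(m,\alpha,\theta)>0$, whatever positive function is taken as the target. In this regime, therefore, a non-integer exponent fails almost everywhere for every atomless distribution. The result extends the density theorems of Marstrand and Preiss to kernels whose widths depend on the measure itself.

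**Keywords:** variable kernel density estimation, nearest neighbors, lower bound, intrinsic dimension, rectifiability.

## I. INTRODUCTION

Kernels whose widths follow the local spacing of the data are common in machine learning, where the data often occupy only a thin part of the ambient space. Let $s_1,\dots,s_n$ be drawn independently from an atomless distribution $\mu$ on $\mathbb R^m$. Oyang et al. [14] relaxed the variable kernel estimator of Breiman et al. [3] by replacing the dimension with a real parameter $\alpha>0$:

$$\hat f_n(x)=\frac1n\sum_{i=1}^n(\sqrt{2\pi}\,\sigma_i)^{-\alpha}\exp\Big(-\frac{|x-s_i|^2}{2\sigma_i^2}\Big).\tag{1}$$

In the version used for their experiments, the widths have the form

$$\sigma_i=\frac{\theta}{k}\sum_{h=1}^k|s_{i,h}-s_i|,\tag{2}$$

where $s_{i,1},\dots,s_{i,k}$ are the nearest neighbors of $s_i$.

The analysis in [14] obtains a pointwise MSE close to $n^{-1}$ by letting $\alpha$ depend on the unknown density, the query point and $n$. The implementation instead uses one exponent for a whole data set. It interprets this exponent as a dimension and allows values such as 1.4 and 2.1. One may therefore ask which distributions a single real exponent can serve. Fixed-width kernels oscillate on fractals, but the widths (2) respond to the geometry and might conceivably compensate.

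This paper answers the question when $\alpha$ and $\theta$ are fixed and $k=k_n$ satisfies

$$k_n\to\infty,\qquad k_n/n\to0,\qquad k_{n+1}/k_n\to1.\tag{3}$$

These assumptions hold throughout. In the notation of [14], a fixed $\theta$ means that the smoothing parameter $\beta$ grows like $k^{1/\alpha}$.

A measure is *$d$-rectifiable* if it is absolutely continuous with respect to Hausdorff measure $\mathcal H^d$ and is carried by countably many $C^1$ submanifolds of dimension $d$. For $\alpha\in\{1,\dots,m\}$, let $\mathcal R_\alpha$ be the largest set, up to $\mu$-null sets, on which $\mu$ is $\alpha$-rectifiable. For other $\alpha$, let $\mathcal R_\alpha$ be empty. Given any Borel target $f:\mathbb R^m\to(0,\infty)$, put

$$L_n(x)=\mathbb E\min\{1,(\hat f_n(x)/f(x)-1)^2\}.$$

We prove that $\limsup_nL_n\ge c(m,\alpha,\theta)>0$ almost everywhere outside $\mathcal R_\alpha$, and that the estimator is consistent almost everywhere on $\mathcal R_\alpha$. No density bounds or doubling conditions are imposed on $\mu$.

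Section II reviews earlier work. Section III proves the lower bound and its converse from two theorems whose proofs are deferred to the appendices. Section IV gives examples, and Section V concludes.

## II. RELATED WORKS

Two lines of research bear on the question. The first gives sufficient conditions for convergence. Devroye [7] proved $L_1$ consistency of variable kernel estimates for Lebesgue densities. Berenfeld and Hoffmann [1] and Chen [5] treated kernel estimators on unknown manifolds. Kim et al. [8] bounded the stochastic error in terms of a possibly non-integer volume dimension.

The second line gives necessary conditions. Marstrand [12] proved that $r^{-\alpha}\mu(B(x,r))$ can have a positive finite limit on a set of positive measure only when $\alpha$ is an integer. Preiss [16] proved that $\mu$ is then rectifiable on that set. Tolsa and Toro [17] and Le [11] obtained square function versions under density bounds. We borrow the connectedness argument for tangent measures from [16], the analyticity argument from Kirchheim and Preiss [9], and the idea of a small-scale curvature expansion from Kowalski and Preiss [10].

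The closest work in method is Pigati's recent proof of Preiss's theorem [15]. It uses an anisotropic blow-down, a Young measure and the heat semigroup, as we do. Its rigidity theorem assumes that fixed-width Gaussian averages at scale $R$ equal $1+O(R^{-2})$ on the support.

These geometric results all start from averages that are linear in the measure. The estimator (1)–(2) is nonlinear, and changes in its widths can offset changes in mass. Near a plane, the two effects have the same order. The new work here is to derive the limiting equation containing both effects and to prove a Liouville theorem for it. This supplies the hypothesis of Preiss's theorem, which we use in the last step.

## III. THE LOWER BOUND FOR THE RELAXED MODEL

Balls are closed, and convergence of measures is vague. Write $\nu_{a,r}(A)=r^{-\alpha}\nu(a+rA)$. Besides standard differentiation theory [13], we use three published results.

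- **(P1)** For integers $1\le d\le m$, there is $\gamma>1$ with the following property. A finite measure $\lambda$ is $d$-rectifiable if, $\lambda$-almost everywhere,
$$0<\limsup_{r\to0}r^{-d}\lambda(B(x,r))<\gamma\liminf_{r\to0}r^{-d}\lambda(B(x,r))<\infty.$$
See [16] and [6, Chapter 1].
- **(P2)** At $\mu$-almost every $a$, a tangent measure of $\mu$ at $a$, recentered at any point of its support, is again a tangent measure at $a$ [13, Theorem 14.16]. Tangent measures are the nonzero limits of $c_j\mu_{a,r_j}$ with $c_j>0$ and $r_j\to0$.
- **(P3)** The zero set of a real analytic function has a locally finite stratification into analytic submanifolds [2].

Let $\nu$ be a Radon measure of total mass at least $p>0$ whose atoms are lighter than $p$. Define $R_s(z)=\min\{a:\nu(B(z,a))\ge s\}$ and

$$\rho_p(z)=\frac1p\int_0^pR_s(z)\,ds=\frac1p\int_0^\infty\big(p-\nu(B(z,a))\big)_+\,da.\tag{4}$$

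This is the first-power version of the distance to a measure [4], and it is 1-Lipschitz. The open ball of radius $\rho_p(z)$ about $z$ has mass at most $p$, while $\nu(B(z,2\rho_p(z)))\ge p/2$. Put

$$F^\nu_p(x)=\int\big(\sqrt{2\pi}\,\theta\rho_p(z)\big)^{-\alpha}\exp\Big(-\frac{|x-z|^2}{2\theta^2\rho_p(z)^2}\Big)\,d\nu(z).$$

Then $F_p^{c\nu_{a,r}}(x)=cF^\nu_{pr^\alpha/c}(a+rx)$. If $\mu_n$ is the empirical measure and $p_n=(k+1)/n$, then $\hat f_n$ is $F^{\mu_n}_{p_n}$ with $\theta$ replaced by $\theta(k+1)/k$.

**Lemma 1.** *The points $z$ with $|z-x|\ge L$ contribute at most $CpL^{-\alpha}$ to $F_p^\nu(x)$. Moreover, $F_p^\nu(x)\le Cp\,\rho_p(x)^{-\alpha}$. Here $C$ depends only on $m,\alpha,\theta$, locally uniformly in $\theta$.*

*Proof.* For dyadic $s$, every cube of diameter $s/2$ meeting $\{s\le\rho_p<2s\}$ has mass at most $p$. Summing over a grid of cubes, the points of this set with $|z-x|\ge L$ contribute at most $Cps^{-\alpha}e^{-L^2/(16\theta^2s^2)}$. Summation over $s$ gives the first claim. For the second, take $L=\rho_p(x)/2$. The ball $B(x,L)$ has mass at most $p$, and $\rho_p\ge L$ on it. □

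**Lemma 2.** *Let $\nu_j\to\nu$, where $\nu$ is atomless and has infinite mass. Let $q_j\to p>0$ and $x_j\to x$. Then $F^{\nu_j}_{q_j}(x_j)\to F_p^\nu(x)$, also if $\theta_j\to\theta$ is used on the left.*

*Proof.* By (4) and the Lipschitz property, the radii converge locally uniformly to a positive function. Lemma 1 controls the tails. □

Consequently, if $c\mu_{a,r}\to\nu$, $cp_n/r^\alpha\to p$ and $x_j\to x$ along a sequence with $n\to\infty$, then

$$c\hat f_n(a+rx_j)\to F^\nu_p(x)\quad\text{in probability}.\tag{5}$$

Indeed, integrals of test functions against $c(\mu_n)_{a,r}$ have variance $O(1/k_n)$. Both $\mu$ and $a$ may vary along the sequence.

For a constant $M$ and $\eta\ge0$, let $\mathcal S_\eta$ consist of the measures $\nu$ whose support $\Sigma$ contains $0$ and which satisfy

$$M^{-1}r^\alpha\le\nu(B(x,r))\le Mr^\alpha,\qquad|F^\nu_p(x)-1|\le\eta\qquad(x\in\Sigma,\ r,p>0).\tag{6}$$

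This class is preserved by $\nu\mapsto\nu_{x,r}$ for $x\in\Sigma$. If $\nu_j\in\mathcal S_{\eta_j}$ and $\eta_j\to0$, Lemma 2 shows that a subsequence converges to a member of $\mathcal S_0$. The supports then converge locally in Hausdorff distance.

The first theorem turns a small error into geometric information.

**Theorem 1.** *There are $M$ and $\eta_0>0$, depending only on $m,\alpha,\theta$, with the following property. Suppose $0<\eta\le\eta_0$ and $\limsup L_n<\eta^2$ on a set of positive measure. That set contains a compact $E$ of positive measure such that, for almost every $a\in E$:*

1. *$M^{-1}\le\mu(B(a,r))/(f(a)r^\alpha)\le M$ for all small $r$;*
2. *every limit of $f(a)^{-1}\mu_{a,r}$ as $r\to0$ belongs to $\mathcal S_\eta$.*

*Proof.* See Appendix A. □

Fix this $M$. When $\alpha=d$ is an integer, call $\mathcal H^d$ restricted to a $d$-plane *flat*. Define the continuous functional

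$$\Psi(\nu)=\min_V\int\operatorname{dist}(x,V)^2(2-|x|)_+\,d\nu(x),$$

where $V$ ranges over linear $d$-planes. The second theorem describes the exact solutions of (6).

**Theorem 2.** *Suppose that $\mathcal S_0$ is nonempty.*

*(a) The exponent $\alpha$ is an integer $d\le m$. For each $\nu\in\mathcal S_0$, there is $x\in\Sigma$ such that $\nu_{x,r}$ tends to a flat measure as $r\to0$. A member of $\mathcal S_0$ carried by a $d$-plane is flat.*

*(b) There is $\psi_0>0$ such that every $\nu\in\mathcal S_0$ with $\sup_{r\ge1}\Psi(\nu_{0,r})\le\psi_0$ is flat.*

*Proof.* See Appendices B–D. □

We can now prove the main result.

**Theorem 3.** *There is $c=c(m,\alpha,\theta)>0$ such that, for every atomless $\mu$, every Borel $f>0$ and every sequence satisfying (3),*

$$\limsup_{n\to\infty}\frac{\mathbb E(\hat f_n(x)-f(x))^2}{f(x)^2}\ \ge\ \limsup_{n\to\infty}L_n(x)\ \ge\ c$$

*for $\mu$-almost every $x\notin\mathcal R_\alpha$.*

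*Proof.* Otherwise Theorem 1 applies with $\eta_j\to0$ to measures $\mu_j$, targets $f_j$ and sets $E_j$ outside the respective rectifiable parts. By compactness $\mathcal S_0$ is nonempty, so $\alpha=d$ is an integer.

The restriction of $\mu_j$ to $E_j$ is not rectifiable. By (P1), we can choose $a_j\in E_j$ at which Theorem 1 and (P2) hold and the upper density is at least $\gamma$ times the lower density. Write $\lambda_j(r)=f_j(a_j)^{-1}(\mu_j)_{a_j,r}$. Let $\mathcal T_j\subset\mathcal S_{\eta_j}$ be its set of limits as $r\to0$. This set is invariant under $\nu\mapsto\nu_{0,r}$.

We first show that $\inf_{\mathcal T_j}\Psi\to0$. Take any subsequential limit $\nu$ of measures $\nu_j\in\mathcal T_j$. By Theorem 2(a), $\Psi(\nu_{x,r})$ can be made arbitrarily small. Choose $x_j\in\operatorname{supp}\nu_j$ tending to $x$. By (P2) and (6), $(\nu_j)_{x_j,r}$ is a member of $\mathcal T_j$ multiplied by a constant in $[M^{-2},M^2]$. The claim follows.

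Next we show that $\sup_{\mathcal T_j}\Psi\to0$. If not, the supremum exceeds some $\psi\in(0,\psi_0]$ along a subsequence. By continuity in $r$, choose $r_j<r_j'$ such that

$$\Psi(\lambda_j(r_j))=\psi,\qquad\Psi(\lambda_j(r_j'))\to0,\qquad\Psi(\lambda_j(r))\le\psi\ \text{ on }[r_j,r_j'].$$

These radii can be taken so small that $\lambda_j(r_j)$ is within $1/j$ of $\mathcal T_j$, in a metric for vague convergence. A subsequence then tends to some $\nu\in\mathcal S_0$ with $\Psi(\nu)=\psi$. If $r_j'/r_j$ has a bounded subsequence, then $\Psi(\nu_{0,r})=0$ for some $r\ge1$, which forces $\Psi(\nu)=0$. Otherwise $\nu$ is flat by Theorem 2(b). Both cases are contradictory.

Thus every limit of members of $\mathcal T_j$ is carried by a $d$-plane and is flat. The masses that members of $\mathcal T_j$ give to the open and closed unit balls therefore converge uniformly to the same positive number. This contradicts the choice of $a_j$. □

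The exceptional set in Theorem 3 is exactly the right one.

**Theorem 4.** *Let $\alpha=d\in\{1,\dots,m\}$, and let $g$ be the density of $\mu$ on $\mathcal R_d$ with respect to $\mathcal H^d$. Then $\mathbb E(\hat f_n(x)-g(x))^2\to0$ for $\mu$-almost every $x\in\mathcal R_d$.*

*Proof.* At almost every such $x$, the measures $\mu_{x,r}$ tend to $g(x)$ times a flat measure. The widths of this limit are constant on its support, so (5), with $r=p_n^{1/d}$, gives convergence in probability to $g(x)$.

Also $\mu(B(x,r))\le C_xr^d$ for all $r$. By Lemma 1, the event $\hat f_n(x)>L$ requires at least $(k+1)/2$ instances in $B(x,2(Cp_n/L)^{1/d})$. The expected number there is at most $C'_x(k+1)/L$. For large $L$, the binomial tail bound gives probability at most $(C''_x/L)^{(k+1)/2}$. Hence $\hat f_n(x)^2$ is uniformly integrable for large $n$. □

## IV. EXAMPLES AND CONSEQUENCES

On a finite mixture of densities on smooth manifolds, the estimator recovers the components of dimension $\alpha$ almost everywhere. On the middle-thirds Cantor distribution it fails for every exponent, including the true dimension $\log2/\log3$. On the four-corner Cantor set it fails at $\alpha=1$, although that set has positive finite length. Since the target $f$ is arbitrary, no fixed correction factor depending on the location repairs these failures.

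The upper limit in Theorem 3 cannot be replaced by a lower limit.

**Proposition 1.** *For $m=1$ and $0<\alpha<1$, there are an atomless $\mu$ and a constant $f>0$ such that $\liminf L_n=0$ almost everywhere.*

*Proof.* Let $f$ be the constant value of $F_1$ for Lebesgue measure. Given $N$ distinct points of $(0,1)$, let $\mu^{(n)}$ be uniform on the intervals of length $p_n^{1/\alpha-1}/N$ centered at them. This length tends to zero but is much larger than $r_n=p_n^{1/\alpha}$. For all but a vanishing fraction of points $x$, the rescaled measure $\mu^{(n)}_{x,r_n}$ approaches Lebesgue measure. By (5), $\int L_n\,d\mu^{(n)}\to0$, where the sample is drawn from $\mu^{(n)}$.

For fixed $n$, the map $\mu\mapsto\int L_n\,d\mu$ is weakly continuous on the atomless distributions on $[0,1]$, which form a Baire space. Hence, for each $i$, the distributions with $\int L_n\,d\mu<1/i$ for some $n\ge i$ form a dense open set. Take $\mu$ in all these sets and apply Fatou's lemma. □

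## V. CONCLUSION

With fixed $\alpha$ and $\theta$ and under (3), the estimator (1)–(2) has a positive finite limit precisely on the $\alpha$-rectifiable part of an atomless distribution, up to a null set. Elsewhere its relative error exceeds a distribution-free constant infinitely often. Passing from integer to real exponents thus adds no distribution for which it is consistent.

The constant comes from compactness and is not explicit. The theorem does not cover $\theta_n\to\infty$, or exponents that vary with $n$ or with the query point. It also gives no lower bound for classification, where the oscillations of two class estimates may cancel.

## APPENDIX A

**Proof of Theorem 1.**

Choose a compact $E$ of positive measure on which $f$ is continuous and $L_n\le\eta^2$ for all $n\ge n_0$. Let $\hat\rho$ be the radius (4) for $\mu_n$ and $p_n$.

*Lower density.* Let $x\in E$ and $\eta^2\le1/8$. With probability at least $1/2$ we have $\hat f_n(x)\ge f(x)/2$. Lemma 1 then gives $\hat\rho(x)\le r_n:=(2Cp_n/f(x))^{1/\alpha}$, so $\mu_n(B(x,2r_n))\ge p_n/2$. Taking expectations yields $\mu(B(x,2r_n))\ge p_n/4$. Since $r_{n+1}/r_n\to1$, the lower density at $x$ is at least $cf(x)$.

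*Upper density.* Let $a$ be a $\mu$-density point of $E$, and put $D=5^{\alpha+1}$. Call $r$ *doubling* if $\mu(B(a,5r))\le Dq$, where $q=\mu(B(a,r))$. Let $r\to0$ through doubling radii, and choose $n$ with $p_n\sim q/2$. The event $\Omega=\{p_n\le\mu_n(B(a,r))\le2q\}$ has probability tending to one. Define

$$U(x)=1_\Omega\,\mu_n\{z\in B(a,r):|x-z|\le2\hat\rho(z)\}.$$

On $\Omega$ we have $\hat\rho\le2r$ throughout $B(a,r)$. Thus $U\le2q$, $U$ vanishes outside $B(a,5r)$, and $\hat f_n\ge cr^{-\alpha}U$.

Condition on $s_1=z\in B(a,r)$, and let $R=R_{p_n/4}(z)$ be computed from $\mu$. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in $z$, the event $\Omega$ holds and the open ball of radius $R$ about $z$ has empirical mass below $p_n/2$. In that case $2\hat\rho(z)\ge R$, so $\mu(B(z,2\hat\rho(z)))\ge p_n/4$. Therefore

$$\mathbb E\int U\,d\mu\ge(1-o(1))q^2/8.$$

On the other hand, $\mathbb EU\le Cf(a)r^\alpha+2\eta^2q$ on $E\cap B(a,5r)$, and $\mu(B(a,5r)\setminus E)=o(q)$. Hence

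$$\mathbb E\int U\,d\mu\le Dq\big(Cf(a)r^\alpha+2\eta^2q\big)+o(q^2).$$

If $\eta^2\le1/(40D)$, we obtain $q\le Cf(a)r^\alpha$ for all small doubling radii.

At any other radius, the ratio $r^{-\alpha}\mu(B(a,r))$ is at most one fifth of its value at $5r$. Iterate until a doubling radius or a fixed small radius is reached. This shows that the upper density at $a$ is at most $Cf(a)$.

*Limits.* Shrink $E$ so that assertion 1 holds at all its points for all $r<r_0$. Let $a$ be a density point of the new set, and suppose $f(a)^{-1}\mu_{a,r_j}\to\nu$. Every $x\in\operatorname{supp}\nu$ is a limit of points $x_j$ with $a+r_jx_j\in E$. This gives the mass bounds in (6). Given $p$, choose $n_j$ with $p_{n_j}\sim pf(a)r_j^\alpha$. Then (5) gives $\min\{1,(F^\nu_p(x)-1)^2\}\le\eta^2$. □

## APPENDIX B

**Proof of Theorem 2.**

*Part (a).* On $\Sigma$ we have $\rho_p\asymp p^{1/\alpha}$, so $F_p$ extends to an entire function on $\mathbb C^m$. Off $\Sigma$, Lemma 1 gives $F_p\to0$ as $p\to0$. Thus

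$$\Sigma=\{x:F_{1/i}(x)=1\text{ for all }i\ge1\}.\tag{7}$$

This is the zero set of $\sum_ic_i(F_{1/i}-1)^2$, which is analytic if $c_i>0$ decreases fast enough. By (P3), its Hausdorff dimension is an integer $d$. By (6), $\alpha=d$ and $\nu=g\mathcal H^d|_\Sigma$ for some function $g$.

At almost every $x$, the measures $\nu_{x,r}$ tend to $g(x)$ times a flat measure. That limit lies in $\mathcal S_0$, so $g(x)=1$. Finally, if $\Sigma$ lies in a $d$-plane, each $F_p-1$ vanishes on a set of positive measure in that plane, hence on the whole plane. Apply (7).

From now on, let $\omega$ be the volume of the unit ball of $\mathbb R^d$. We index scales by $t>0$, with

$$\sqrt t=\frac{\theta d}{d+1}\,r,\qquad p=\omega r^d,\qquad\tau(z)=\theta^2\rho_p(z)^2.$$

Then $\tau\asymp t$ on $\Sigma$, with $\tau=t$ for a flat measure.

*Part (b).* The case $d=m$ follows from (a). For $d<m$, set

$$b(R)=\min_V\max_{x\in\Sigma\cap B(0,R)}\operatorname{dist}(x,V)/R.$$

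By (6), $b(R)^{d+2}\le C\Psi(\nu_{0,R})$. If (b) fails, there is therefore a sequence of non-flat members of $\mathcal S_0$ with $0<b^*:=\sup_{R\ge1}b(R)\to0$.

Suppose first that $d=1$. Outside a discrete set, $\Sigma$ is locally an analytic arc. Near a point $x$ of such an arc, (4) gives $\tau(z)=t(1+c(z)t+o(t))$ uniformly, with $c$ continuous. Replacing $\tau(z)$ by $\tau(x)$ therefore changes $F_p(x)$ by $o(t)$. If the curvature at $x$ is $\varkappa$, the squared chord at arc length $s$ is $s^2-\varkappa^2s^4/12+O(|s|^5)$. Hence

$$F_p(x)=1+\varkappa^2t/8+o(t),$$

and $\varkappa=0$. By (7) and (6), $\Sigma$ is a finite union of full lines. If there are at least two, then $\nu(B(0,R))\ge3R$ for large $R$. Rescaling our sequence at such radii gives a flat limit whose unit ball has mass at least 3, which is impossible.

Now let $d\ge2$. Rescale so that $b(1)\ge b^*/2$. By (6), $\Sigma\cap B(0,R)$ contains $d$ vectors spanning a volume of at least $cR^d$. The best planes at consecutive dyadic radii thus make an angle $O(b^*)$. Rotate the best plane at radius 1 to $V=\mathbb R^d$. Write $x=(v,y)\in V\times V^\perp$ and $\langle x\rangle=1+|x|$. With $\epsilon=Cb^*$, we get

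$$|y|\le\epsilon\langle x\rangle^{5/4}\ \text{ on }\Sigma,\qquad b(1)\ge c\epsilon.\tag{8}$$

We will identify the limit of the heights $y/\epsilon$. Let $\phi_t$ be the normal density of variance $t$ on $V$, and let $P_t$ denote convolution with it. Let $\kappa_r(v)=c_r(r-|v|)_+$, where $c_r=(d+1)/(\omega r^{d+1})$ makes it a probability density. For $u:V\to V^\perp$ of polynomial growth, define

$$a_t(v)=\int\frac{|u(v)-u(v')|^2}{2t}\phi_t(v-v')\,dv',\qquad h_t(v)=c_r\int_{B(v,r)}\frac{|u(v)-u(v')|^2}{2|v-v'|}\,dv'.$$

Call $u$ a *profile* if there are functions $\delta_T$, $T>0$, such that $P_S\delta_T=\delta_{S+T}$, the function $\sup_{T\le1}T|\delta_T|$ has polynomial growth, and for each $t>0$

$$a_t=\delta_t+\frac td\,\Delta\big(P_th_t-\kappa_r*\delta_t\big)\quad\text{almost everywhere}.\tag{9}$$

The last term records the variation of the widths. The right side of (9), denoted by $\tilde a_t$, is a Gaussian convolution of a function of polynomial growth, so it is entire. The same is therefore true of

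$$G_t(v,y)=\int|y-u(v')|^2\phi_t(v-v')\,dv'-2t\,\tilde a_t(v).$$

For almost every $v$ and all $y$,

$$G_t(v,y)=|y-P_tu(v)|^2-|u(v)-P_tu(v)|^2.\tag{10}$$

**Lemma 3.** *Along a subsequence of (8), there is a profile with $|u|\le C\langle v\rangle^{5/4}$ such that every $G_t$ vanishes at every limit of points $(v,y/\epsilon)$ with $(v,y)\in\Sigma\cap B(0,1)$.*

**Lemma 4.** *Every profile with $|u|\le C\langle v\rangle^{5/4}$ is affine.*

These are proved in Appendices C and D. They give $G_t=|y-u(v)|^2$, with $u$ linear because $0\in\Sigma$. Thus $\Sigma\cap B(0,1)$ lies within $o(\epsilon)$ of the graph of $\epsilon u$, contradicting (8). □

Both lemmas use the following observation. Suppose that $P_Sg_T=g_{S+T}$ and that, for $t=\lambda T$ with $T\le T_0$,

$$\Big|g_T-\frac td\kappa_r*\Delta g_T\Big|\le C_0\langle v\rangle^N/t.$$

Put $Q(T)=\sup_vT|g_T|\langle v\rangle^{-N}$. Since $\Delta g_T=\Delta\phi_{T/2}*g_{T/2}$, a sufficiently small constant $\lambda=\lambda(d,\theta,N,T_0)$ gives

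$$Q(T)\le C_0/\lambda+\tfrac12Q(T/2).\tag{11}$$

## APPENDIX C

**Proof of Lemma 3.**

Let $\nu'$ be the restriction of $\nu$ to $B(0,1/\epsilon)$, let $\bar\nu$ be its projection to $V$, and put $e=\bar\nu-dv$. Write $z=(v_z,y_z)$. Unless stated otherwise, $\epsilon^2\le t\le T\le T_0$, with $T_0\ge2$ arbitrary but fixed.

The notation $X\lesssim Y$ means $|X|\le C\langle v\rangle^CY$, where $v$ is the projection of the point of evaluation. The estimates below are trivial for $|v|\ge\epsilon^{-1/10}$, after increasing the exponent. For smaller $v$, truncating $\nu$ does not affect balls of bounded radius, and it changes Gaussian integrals by exponentially small amounts, which we omit.

On the support of $\nu'$ we have $|y|\le C\epsilon\langle v\rangle^{5/4}$. Therefore (6) gives

$$\bar\nu(B(v,\epsilon))\lesssim\epsilon^d.\tag{12}$$

**Step 1: the projected estimator.** The distance $D$ from $v$ to $\operatorname{supp}\bar\nu$ satisfies $D\lesssim\epsilon$. To see this, note that $D\le|v|$. If $D/(\epsilon\langle v\rangle^{5/4})$ were unbounded, we could rescale by $D$ at a point of $\Sigma$ above a nearest point. The limit would be a member of $\mathcal S_0$ carried by $V$ and missing a ball of $V$, contrary to Theorem 2(a).

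Define $A_t(v)=\int\phi_{\tau(z)}(v-v_z)\,d\nu'(z)$. By (12), its derivatives of order $i$ are $\lesssim t^{-i/2}$. For $(v,y)$ in the support of $\nu'$, the equation $F_p=1$ reads

$$A_t(v)-1=\int\phi_{\tau(z)}(v-v_z)\Big(1-e^{-|y-y_z|^2/(2\tau(z))}\Big)\,d\nu'(z).\tag{13}$$

Every $v$ lies in the convex hull of points of $\operatorname{supp}\bar\nu$ at distance $\lesssim\epsilon$. Linear interpolation gives the first estimate below. Interpolating it with the bound on third derivatives gives the second:

$$A_t-1\lesssim\epsilon^2/t,\qquad\nabla A_t\lesssim t^{-1/2}(\epsilon^2/t)^{2/3}.\tag{14}$$

We also have the exact identity

$$P_{T-t}(A_t-1)-P_Te=\int(\phi_{T+\tau(z)-t}-\phi_T)(\cdot-v_z)\,d\nu'(z).\tag{15}$$

**Step 2: a first estimate of $e$.** Let $B\subset V$ be a ball of radius at most $Cr$. For $\epsilon\le s\le\sqrt t$, (12) gives $\int_BA_{s^2}-\bar\nu(B)\lesssim sr^{d-1}$. Taking $s=\epsilon^{2/3}t^{1/6}$ and using (14), we find $e(B)\lesssim r^d(\epsilon^2/t)^{1/3}$.

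Write $N_z(a)=\nu(B(z,a))$. For $a\le Cr$, the height bound and (12) give

$$N_z(a)-\bar\nu(B(v_z,a))\lesssim\epsilon r^{d-1}.\tag{16}$$

By (4), $\tau/t-1\lesssim(\epsilon^2/t)^{1/3}$. Hence (15) yields $P_Te\lesssim\epsilon^2/t+(t/T)(\epsilon^2/t)^{1/3}$. Choosing $\epsilon^2/t=(\epsilon^2/T)^{3/5}$ gives

$$P_Te\lesssim(\epsilon^2/T)^{3/5}.\tag{17}$$

Now write

$$e=P_1e+\operatorname{div}J,\qquad J=-\frac12\int_0^1\nabla P_Te\,dT.$$

By (17), the part $J_1$ of this integral over $T\ge\epsilon^2$ satisfies $J_1\lesssim\epsilon$. By (12), the average of $|\nabla P_Te|$ over a ball of radius $\epsilon$ is $\lesssim T^{-1/2}$ for smaller $T$. Thus the averages of $|J|$ over such balls are $\lesssim\epsilon$.

**Step 3: $J=o(\epsilon)$ in $L^1_{\rm loc}$.** For an integer $K\ge1$, define

$$W_K(v)=\min_{y\in V^\perp}(K\epsilon)^{-d}\int_{|v_z-v|\le K\epsilon}|y_z/\epsilon-y|^2\,d\nu'(z).$$

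Take $t=K^2\epsilon^2$. Apply (13) at a point $x_v$ whose projection is nearest to $v$, and use the gradient bound in (14). For each fixed $L$ and small $\epsilon$,

$$A_t(v)-1\ge c_LK^{-2}W_K(v)1_{|v|\le L}-C\langle v\rangle^CK^{-7/3}.$$

By (15) and (17), $P_{1-t}(A_t-1)(0)\to0$. Consequently,

$$\limsup_{\epsilon\to0}\int_{|v|\le L}W_K\le C_LK^{-1/3}.$$

For $K\ge2K_0$, Fubini's theorem bounds the average of $W_{K_0}$ over $B(v,K\epsilon/2)$ by $CW_K(v)$. Letting $K\to\infty$ shows that $W_{K_0}\to0$ in $L^1_{\rm loc}$ for every $K_0$. Pass to a subsequence along which all these limits hold almost everywhere.

At such a $v$, every limit of $\nu_{x_v,\epsilon}$ is carried by $V$, so it is flat. Thus $\epsilon\nabla P_{s\epsilon^2}e(v)\to0$ for each $s>0$, and by (12) this convergence also holds in $L^1_{\rm loc}$. By Step 2, the local $L^1$ norms are at most $Cs^{-1/2}\min(1,s^{-3/5})$ for $s\le\epsilon^{-2}$. Dominated convergence in $s$ proves the claim.

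**Step 4: expansion of the widths.** Let $g$ be the indicator of a ball of radius at most $Cr$, or a component of $\nabla(r-|\cdot|)_+$. Its distributional gradient has total variation at most $Cr^{d-1}$, and

$$g*e=(g-P_{\epsilon^2}g)*e+g*P_1e+\nabla g*J_1\lesssim\epsilon r^{d-1}.$$

For the first term, $|g-P_{\epsilon^2}g|$ is bounded by a Gaussian layer of width $C\epsilon$ about the boundary sphere, plus $C\epsilon/(\epsilon+|v|)$ inside the ball. The estimate then follows from (12) and $d\ge2$. Together with (16) and (4), this gives

$$R_p(z)-r\lesssim\epsilon,\qquad\frac\tau t-1\lesssim\frac\epsilon r,\qquad\kappa_r*e\lesssim\frac\epsilon r,\qquad\nabla\kappa_r*e\lesssim\frac\epsilon t.\tag{18}$$

Define

$$H(z)=c_r\int\big[(r-|v_z-v_{z'}|)_+-(r-|z-z'|)_+\big]\,d\nu'(z').$$

The integrand is $\lesssim\epsilon^2/(\epsilon+|v_z-v_{z'}|)$, so $H\lesssim\epsilon^2/t$. By (4), $p\rho_p(z)$ differs from $\int_0^r(p-N_z(a))\,da$ by at most $|R_p(z)-r|\,|N_z(r)-p|$. Moreover,

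$$c_r\int_0^rN_z(a)\,da=1+\kappa_r*e(v_z)-H(z).$$

Dividing by the flat value of $p\rho_p$ and squaring, we obtain

$$\frac{\tau(z)}t-1=\frac2d\big(H(z)-\kappa_r*e(v_z)\big)+\xi(z),\qquad\xi\lesssim\frac{\epsilon^2}t.\tag{19}$$

For fixed $t$ we need more. Step 3 gives $\kappa_r*e=o(\epsilon)$, and hence $\tau/t-1=o(\epsilon)$, locally uniformly. For fixed $s\in(0,1)$ and $|v-v_z|\le s\epsilon$, inclusion of balls gives, locally and for small $\epsilon$,

$$|N_z(r)-p|\le Cs\epsilon+\sum_\pm|e(B(v,r\pm2s\epsilon))|.$$

By Step 3, the sum is $o(\epsilon)$ in $L^1_{\rm loc}(dv)$. Average over $v$, integrate in $z$ using (12), and then let $s\to0$. This shows that $N_z(r)-p=o(\epsilon)$ in $L^1_{\rm loc}(\nu')$. Therefore $\xi=o(\epsilon^2)$ in $L^1_{\rm loc}(\nu')$.

**Step 5: the linearized identity.** Insert (19) into (15), using

$$\phi_{T+\tau-t}-\phi_T=\tfrac12(\tau-t)\Delta\phi_T+O\big((\tau-t)^2T^{-2}\phi_{CT}\big).$$

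The result is

$$P_{T-t}(A_t-1)=P_Te+\frac td\Big[\int H(z)\Delta\phi_T(\cdot-v_z)\,d\nu'-\kappa_r*\Delta P_Te\Big]+\mathcal E.\tag{20}$$

We claim that $\mathcal E\lesssim\epsilon^2/T$, and that $\mathcal E=o(\epsilon^2)$ locally uniformly for fixed $t,T$. Step 4 gives both assertions for the Taylor remainder and for the term containing $\xi$. The remaining term is $-(t/d)\int\chi\,de$, where

$$\chi(v')=\Delta\phi_T(v-v')(\kappa_r*e)(v').$$

We have $\int\chi\,de=\int\chi P_1e-\int\nabla\chi\cdot J$, and (18) gives $\nabla\chi\lesssim\epsilon(tT)^{-1}\phi_{2T}(v-v')$. Steps 2 and 3 now prove the claim.

By (14) and (20), the inequality (11) applies to $g_T=\epsilon^{-2}P_Te$ whenever $T\ge\epsilon^2/\lambda$. The range $\epsilon^2\le T\le\epsilon^2/\lambda$ is covered by (17). Thus $P_Te\lesssim\epsilon^2/T$. Along a subsequence, $\epsilon^{-2}P_Te$ converges locally uniformly, for every $T>0$, to functions $\delta_T$ with the required semigroup and growth properties.

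**Step 6: the limit.** Push $\nu'$ forward by $(v,y)\mapsto(v,y/\epsilon)$, and take a subsequential limit $\Pi$. Its first marginal is Lebesgue measure, so $\Pi=dv\,\Pi_v(dy)$.

The integrand defining $\epsilon^{-2}H$ converges to $1_{|v-v'|<r}|y-y'|^2/(2|v-v'|)$, locally uniformly away from $|v-v'|\in\{0,r\}$. Small neighborhoods of these two values contribute uniformly little, by the bound in Step 4 and $d\ge2$. Thus (20) with $T=t$ shows that $\epsilon^{-2}(A_t-1)$ converges locally uniformly to the right side $\tilde a_t$ of (9), with $h_t$ averaged over $\Pi_v\otimes\Pi_{v'}$. By (13), at every limit point $(v,y)$ of the rescaled supports,

$$2t\,\tilde a_t(v)=\int|y-y'|^2\phi_t(v-v')\,d\Pi(v',y').\tag{21}$$

Since $th_t\lesssim1$, the formula for $\tilde a_t$ shows that $P_1\tilde a_t(0)$ stays bounded as $t\to0$. Integrating (21) against $\phi_1(v)\,d\Pi$ gives $\int\operatorname{Var}(\Pi_v)\phi_1\,dv\le Ct$ for every small $t$. Hence $\Pi_v$ is a point mass at some $u(v)$ for almost every $v$. Now (21) gives both (9) and the assertion about $G_t$. □

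## APPENDIX D

**Proof of Lemma 4.**

Profiles are preserved by $u\mapsto cu(R\,\cdot)$. They are also preserved by adding a linear map $\Lambda$. Indeed, $a_t$ increases by $\Lambda:\nabla P_tu+|\Lambda|^2/2$, and $h_t$ increases by $\Lambda:\nabla(\kappa_r*u)+|\Lambda|^2/2$. It suffices to add the first expression to $\delta_t$.

**Step 1: regularity and compactness.** Applying $P_{T-t}$ to (9) gives

$$P_{T-t}a_t=\delta_T+\frac td\Delta(P_Th_t-\kappa_r*\delta_T).\tag{22}$$

For bounded $t$, both $ta_t$ and $th_t$ are at most $C\langle v\rangle^{5/2}$. By (11), $|\delta_T|\le C\langle v\rangle^N/T$ for $T\le2$. Here $N\ge5/2$ is any growth exponent for $\delta$, which rescaling leaves unchanged. Apart from the fixed parameters, $C$ depends only on $N$ and the growth constant of $u$.

It follows that $P_1a_t\le C\langle v\rangle^N$ for $t\le1$. Cauchy–Schwarz gives $|\nabla P_tu|^2\le Ca_t$. Hence $u\in W^{1,2}_{\rm loc}$, and its energy on unit balls grows at most polynomially.

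By convergence of difference quotients, $a_t$ and $h_t$ both tend to $|\nabla u|^2/2$ in $L^1_{\rm loc}$, with polynomial bounds on their local integrals. Letting $t\to0$ in (22) yields $\delta_T=P_T(|\nabla u|^2/2)$. The Laplacian in (22) therefore tends to zero, and

$$P_1a_t(0)=\delta_{1+t}(0)+o(t).\tag{23}$$

Suppose $|u|\le C\langle v\rangle^j$ with $0\le j\le5/4$. All the preceding bounds are uniform for $u_R=R^{-j}u(R\,\cdot)$, $R\ge1$. By the Rellich and Arzelà–Ascoli theorems, along a sequence $R\to\infty$ the maps $u_R$ converge in $L^2_{\rm loc}$ and almost everywhere to a profile $w$. Their entire functions $G_t^R$ converge locally uniformly to the function $G_t^w$ of $w$.

**Step 2: linear growth.** Take $j=5/4$, and write $G_1^R=|y|^2-2y\cdot g_R(v)+q_R(v)$. For almost every $v$,

$$|u(v)|^2-2R^{5/4}u(v)\cdot g_R(v/R)+R^{5/2}q_R(v/R)=0.$$

Replace $g_R$ and $q_R$ by their Taylor polynomials of degrees 1 and 2. At fixed $v$, the errors are $O(R^{-3/4})$ and $O(R^{-1/2})$. A finite-dimensional space of functions is closed under convergence almost everywhere. Hence $|u|^2=u\cdot g+q$ for an affine map $g$ and a quadratic polynomial $q$. In particular, $|u|\le C\langle v\rangle$.

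**Step 3: homogeneity at infinity.** Suppose now that $|u|\le C\langle v\rangle^j$ with $j\in\{0,1\}$. Give the coordinates of $v$ weight 1 and those of $y$ weight $j$. Fix $t$, and let $\Gamma_l^R$ and $\Gamma_l$ be the components of weight $l$ of $G^R_t$ and $G^w_t$. They are polynomials of degree at most 2 in $y$. Expanding $G^R_t(v/R,u(v)/R^j)=0$ gives

$$\sum_{i\le l}R^{l-i}\Gamma_i^R(v,u(v))\to0\quad\text{almost everywhere}.$$

By finite dimensionality again,

$$\Gamma_l(v,u(v))=Z_l(v,u(v))\quad\text{almost everywhere},\tag{24}$$

where $Z_l$ is a polynomial all of whose terms have weight less than $l$. In particular, $Z_0=0$.

Replace $v$ by $Rv$ in (24), divide by $R^l$, and let $R\to\infty$. We get $\Gamma_l(v,w(v))=0$ for every $l$. Summing the series gives $G^w_t(\lambda v,\lambda^jw(v))=0$ for all real $\lambda$. Apply (10), and let $t\to0$ along a sequence. For each $\lambda\ne0$, including negative values,

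$$w(\lambda v)=\lambda^jw(v)\quad\text{almost everywhere}.\tag{25}$$

**Step 4: the limit is a polynomial.** Let $b_l$ be the squared Gaussian $L^2$ norm of the Hermite component of $w$ of degree $l$. By (25), $b_l=0$ unless $l\equiv j\pmod2$. If $X,X'$ are independent standard normal vectors, then $X$ and $(X+\sqrt tX')/\sqrt{1+t}$ have correlation $(1+t)^{-1/2}$. Thus (25) and Mehler's formula give, for the profile $w$,

$$2tP_1a_t(0)=\sum_lb_l\big[1+(1+t)^j-2(1+t)^{(j-l)/2}\big],$$

$$2t\,\delta_{1+t}(0)=t(1+t)^{j-1}\sum_llb_l.$$

By (23), the second expression minus the first is $o(t^2)$. With $l=2i+j$ and $s=t/(1+t)$, the coefficient of $b_l$ in this difference is

$$2\big[(1+t)^{-i}-1+it\big]\quad(j=1),\qquad2\big[(1-s)^i-1+is\big]\quad(j=0).$$

All these coefficients are nonnegative. They equal $i(i+1)t^2+o(t^2)$ and $i(i-1)t^2+o(t^2)$, respectively. Hence $b_l=0$ for $l\ge3$. By (25), $w$ is linear if $j=1$ and constant if $j=0$. In either case, (10) gives $G_t^w=|y-w(v)|^2$.

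**Step 5: conclusion.** Step 2 allows us to take $j=1$. Then (24) with $l=2$ says that $|u-w|^2$ is an affine function of $(v,u)$. Completing the square gives $|u-w-y_0|^2=\ell(v)$ for a vector $y_0$ and an affine function $\ell$. Since $\ell\ge0$ on $V$, it is constant. Thus $u-w$ is a bounded profile.

Apply Steps 3 and 4 to $u-w$ with $j=0$, and call the constant limit $w_0$. Equation (24) with $l=0$ gives $|u-w-w_0|^2=0$. Therefore $u$ is affine. □
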